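\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Proving that $r$-values control the false discovery rate by
counting each false claim in one study only}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller, Bogomolov and Benjamini showed that their $r$-values control the
false discovery rate on claims that a follow-up study has replicated a
primary study. This note gives a short, self-contained proof of all
three parts of their theorem. The proof needs no separate estimate for
the features that are null in both studies. It also shows that a simpler
and more liberal procedure is valid.
\end{abstract}

{\em A claim of replication is wrong if the effect is absent from the
follow-up study, or if it is present there but absent from the primary
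study. The follow-up data alone control errors of the first kind. The
primary data are needed only for errors of the second kind, and few
features can produce these when true signals are rare. This explains why
rarity of signal lightens the multiplicity correction in the primary
study.}
\vspace{0.5cm}

The setting is a primary study that tests $m$ features, and an
independent follow-up study that retests the promising ones. Heller,
Bogomolov and Benjamini \cite{HBB} attach an $r$-value to each retested
feature. Their main theorem says that calling a finding replicated when
its $r$-value is at most $q$ keeps the false discovery rate (FDR) at or
below $q$. Their method extends that of Bogomolov and Heller \cite{BH13}
by using a lower bound $l_{00}$ on the fraction of features that are
null in both studies.

{\bf Two kinds of false claims versus three.} The proof in \cite{HBB}
divides the false claims into three classes: null in the primary study
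only, null in the follow-up study only, and null in both. The bounds for
the first two classes are imported from derivations in \cite{BH13} and
its supplement. Most of the work goes into a bound of order $q^2$ for the
third class. That bound involves both studies at once, and it is
established in four dependence settings in turn. The later extension to
two-sided hypotheses \cite{HBBS} rests on the same three bounds.

The third bound is unnecessary. The allowance that \cite{HBB} sets aside
for the second class already covers every selected feature that is null
in the follow-up study, whatever its status in the primary study. Two
estimates then remain. Each uses the dependence assumption of just one
study, so the assumptions never have to be treated in combination.

{\bf Relation to earlier arguments.} The tools for these two estimates
are known, and they are proved below in the form needed. Blanchard and
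Roquain \cite{BR} describe a step-up procedure as the largest
self-consistent set. The inequality used for positive dependence is their
Lemma 3.2(ii); its telescoping proof, like the harmonic correction for
arbitrary dependence, goes back to Benjamini and Yekutieli \cite{BY}. The
step function used for that correction is, up to scaling, the
Benjamini--Yekutieli calibrator of \cite{XWR}. Fixing all $p$-values but
one under a stable selection rule is the device of \cite{BH13}. Closest to
the present accounting are the bounds with one term per study in
\cite[Theorem 3.1]{BH13}, for the family-wise error rate, and in
\cite{BH18}, for a different design. There a feature that is null in both
studies enters both terms.

The contribution here is the observation that leaving such features out
of the primary study term yields the whole theorem of \cite{HBB}. In
addition, a min--max formula and an explicit form of the constant in the
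third part of the theorem supply the regularity facts behind the
$r$-values, several of whose proofs are omitted in \cite{HBB}.

\section{Claiming replicability from a follow-up study}

Let $P_1=(P_{11},\ldots,P_{1m})$ and $P_2=(P_{21},\ldots,P_{2m})$ be the
$p$-values of the two studies, with lower case letters for realized
values. As in \cite{HBB}, $p$-values are positive. The $p$-value $P$ of a
true null hypothesis satisfies $\Pr(P\le u)\le u$ for all $u\ge0$. A
selection rule maps $P_1$ to a set $\cR_1\subseteq\{1,\ldots,m\}$ of size
$R_1$, and $P_{2j}$ is observed only for $j\in\cR_1$. No claim is made if
$\cR_1$ is empty. Write $H_n=\sum_{i=1}^n1/i$, with $H_0=0$.

\subsection{Definition of the $r$-values}

Given parameters $l_{00}\in[0,1)$ and $c_2\in(0,1)$, the $r$-values of
\cite{HBB} are obtained as follows.
\begin{enumerate}
\item For $x\in(0,1)$, put
$$c_1(x)=\frac{1-c_2}{1-l_{00}(1-c_2x)}.$$
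\item For $j\in\cR_1$, put
$$e_j(x)=\max\left(\frac{p_{1j}}{c_1(x)},\,\frac{R_1p_{2j}}{mc_2}\right).$$
\item For $i\in\cR_1$, put
$$f_i(x)=\min_{j\in\cR_1:\ e_j(x)\ge e_i(x)}\
\frac{m\,e_j(x)}{|\{k\in\cR_1:e_k(x)\le e_j(x)\}|}.$$
\item Let $r_i$ be the root of $f_i(x)=x$ in $(0,1)$, or $1$ if there is
none. By Lemma \ref{lem} there is at most one root.
\end{enumerate}

\section{Framework and properties}

Let $I_{00}$ be the set of features that are null in both studies,
$I_{01}$ those null in the primary study only, and $I_{10}$ those null in
the follow-up study only. Put $f_{00}=|I_{00}|/m$ and $f_{01}=|I_{01}|/m$.
At level $q\in(0,1)$ the features declared replicated are
$\cR_2=\{i\in\cR_1:r_i\le q\}$. With $R=|\cR_2|$,
$$FDR=E\left(\frac{|\cR_2\cap(I_{00}\cup I_{01}\cup I_{10})|}{\max(R,1)}\right).$$

{\noindent\bf Definition \cite{BH13,HBB}. }{\sl A selection rule is stable
if, whenever two vectors of primary study $p$-values differ only in
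coordinate $j$ and both select $j$, they select the same set.}
\medskip

{\noindent\bf Definition \cite{BY}. }{\sl The vector $P_2$ has property
PRDS if $\Pr(P_2\in B\mid P_{2j}=u)$ is nondecreasing in $u$ for every
increasing Borel set $B$ and every $j\in I_{00}\cup I_{10}$.}
\medskip

Independent $p$-values have property PRDS.

\begin{theorem}[Heller, Bogomolov and Benjamini \cite{HBB}]\label{thm}
Suppose that the selection rule is stable, that $l_{00}\le f_{00}$, that
$P_2$ is independent of $P_1$, and that $P_2$ has independent coordinates
or property PRDS. Then $FDR\le q$ in each of the following cases.
\begin{enumerate}
\item The coordinates of $P_1$ are independent.
\item The coordinates of $P_1$ are arbitrarily dependent, and $m^*=mH_m$
takes the place of $m$ in Steps 2 and 3.
\item The coordinates of $P_1$ are arbitrarily dependent, every selected
feature has $p_{1j}\le t$ for a fixed $t\in(0,1)$, and
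$$\tilde c_1(x)=\max\left\{c>0:\
c\left(1+H_{\lceil tm/(cx)-1\rceil}\right)=c_1(x)\right\}$$
takes the place of $c_1(x)$ in Step 2. In Step 4,
$r_i=\min\{x\in(0,1):f_i(x)\le x\}$ if this minimum exists, and $r_i=1$
otherwise.
\end{enumerate}
\end{theorem}

The complete proof is in the Appendix. In all three cases it gives
\begin{equation}\label{bound}
FDR\le f_{01}c_1(q)q+c_2q.
\end{equation}
Stability is used only in item 1, so it can be dropped from items 2 and 3.

\section{Variations}

\subsection{Choice of the constant for the primary study}\label{const}

The proof of (\ref{bound}) uses nothing about $c_1$ except that $xc_1(x)$
is positive, continuous and strictly increasing. Since
$f_{01}\le1-l_{00}$, Theorem \ref{thm} therefore remains true when
$c_1(x)$ is replaced throughout by the constant
$$\bar c_1=\frac{1-c_2}{1-l_{00}}\ge c_1(x).$$
This constant appears in \cite{HBB} as an approximation to $c_1(q)$ for
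small $q$. With it, $f_i$ does not depend on $x$ in items 1 and 2, so
$r_i=\min(f_i,1)$ and no equation has to be solved. In these two items the
primary study thresholds grow by the factor $1+l_{00}c_2q/(1-l_{00})$, so
no claim is lost. For $c_2=0.5$ and $q=0.05$, the factor is $1.1$ at
$l_{00}=0.8$ and $3.475$ at $l_{00}=0.99$.

\subsection{Control of the FWER}

The Bonferroni procedure of \cite{HBB} declares $j\in\cR_1$ replicated when
$p_{1j}\le c_1(\alpha)\alpha/m$ and $p_{2j}\le c_2\alpha/R_1$. Suppose that
the studies are independent and $l_{00}\le f_{00}$. The first condition
bounds the expected number of claims from $I_{01}$ by
$f_{01}c_1(\alpha)\alpha\le(1-c_2)\alpha$. Given $P_1$, the second bounds
the expected number from $I_{00}\cup I_{10}$ by $c_2\alpha$. Hence the
family-wise error rate (FWER) is at most $\alpha$, as shown in \cite{HBB}.
The same argument applies with $\bar c_1$.

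\section{Discussion}

The term $c_2x$ in the denominator of $c_1(x)$ pays for the bound of order
$q^2$ in \cite{HBB}. It is also the reason that the $r$-values in items 1
and 2 are defined by an equation. Counting the features of $I_{00}$ in the
follow-up study removes that bound from the proof and, by Section
\ref{const}, allows the term to be removed from the procedure. The
parameter $l_{00}$ matters only through the inequality
$f_{01}\le1-l_{00}$. It may therefore be any lower bound on the fraction
of features that are null in the follow-up study.

\appendix
\section{Proof of Theorem \ref{thm}}

Let $w(x)$ be $1$ in item 1, $H_m$ in item 2, and $c_1(x)/\tilde c_1(x)$ in
item 3. Put
$$a(x)=\frac{xc_1(x)}{m\,w(x)},\qquad b(x)=\frac{xc_2}{R_1},\qquad
a=a(q),\qquad b=b(q).$$
Call a set $A\subseteq\cR_1$ {\em self-consistent} if
$$p_{1j}\le|A|\,a\quad\text{and}\quad p_{2j}\le|A|\,b
\qquad\text{for all }j\in A.$$
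A union of self-consistent sets is self-consistent, so there is a largest
one. By Lemma \ref{lem} below, which is deterministic, this set is
$\cR_2$.

Let $W_j=\mathbf I(j\in\cR_2)/\max(R,1)$, so that the FDR is the sum of
$E(W_j)$ over $I_{01}\cup I_{00}\cup I_{10}$. It suffices to prove
\begin{align}
E(W_j)&\le c_1(q)q/m &&\text{for }j\in I_{01},\label{primary}\\
E(W_j\mid P_1)&\le c_2q/R_1
&&\text{for }j\in(I_{00}\cup I_{10})\cap\cR_1.\label{followup}
\end{align}
Indeed, $W_j=0$ outside $\cR_1$, and (\ref{followup}) concerns at most
$R_1$ features, so summing gives (\ref{bound}). Since
$f_{01}\le1-f_{00}\le1-l_{00}$ and $(1-l_{00})c_1(q)\le1-c_2$, the right
side of (\ref{bound}) is at most $q$.

\medskip\noindent
\textbf{Proof of (\ref{primary}) for item 1.} Condition on all $p$-values
other than $P_{1j}$, which leaves the law of $P_{1j}$ unchanged. If no
value of $p_{1j}$ gives $j\in\cR_2$, then $W_j=0$. Otherwise, choose among
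such values one that maximizes $R$, and let $A$ be the resulting set
$\cR_2$. At any value of $p_{1j}$ with $j\in\cR_2$, stability gives the
same $\cR_1$, hence the same $b$, and $p_{1j}\le Ra\le|A|a$. So $A$ is
self-consistent at that value too, which forces $R=|A|$. Thus
$$W_j\le\frac{\mathbf I(P_{1j}\le|A|a)}{|A|},$$
and the conditional expectation of the right side is at most
$a=c_1(q)q/m$.

\medskip\noindent
\textbf{Proof of (\ref{primary}) for items 2 and 3.} Take $n=m$ in item 2,
and $n=n(q)$ from Lemma \ref{lem} in item 3. In both cases $H_n\le w(q)$.
If $j\in\cR_2$, then $R\ge\lceil P_{1j}/a\rceil$, and also $P_{1j}\le na$,
because $R\le m$ in item 2 and $t\le na$ in item 3. Therefore
$W_j\le\phi(P_{1j})$, where $\phi(u)=\mathbf I(u\le na)/\lceil u/a\rceil$.
Since $\phi$ is nonincreasing and $P_{1j}$ is stochastically at least
uniform,
$$E(W_j)\le\int_0^\infty\phi(u)\,du=aH_n\le a\,w(q)=c_1(q)q/m.$$

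\medskip\noindent
\textbf{Proof of (\ref{followup}) for all three items.} Condition on
$P_1$. This fixes $\cR_1$ and $b$, and leaves the law of $P_2$ unchanged.
Write $U=P_{2j}$. Lowering follow-up $p$-values preserves
self-consistency, so $R$ is a nonincreasing function of $P_2$. By PRDS,
$\Pr(R\ge k\mid U=v)$ is nonincreasing in $v$. Its average over $v\le u$,
namely $\Pr(R\ge k\mid U\le u)$, is then nonincreasing in $u$. Let $k$
range over the positive integers with $\Pr(U\le kb)>0$, and put
$s_k=\Pr(R\ge k\mid U\le kb)$. Then
$$\Pr(R=k\mid U\le kb)=s_k-\Pr(R\ge k+1\mid U\le kb)\le s_k-s_{k+1}.$$
As $j\in\cR_2$ implies $U\le Rb$,
$$E(W_j\mid P_1)\le\sum_k\frac{\Pr(U\le kb)}{k}\Pr(R=k\mid U\le kb)
\le b\sum_k(s_k-s_{k+1})\le b.$$
This is (\ref{followup}). Only the lemma remains.

\begin{lemma}\label{lem}
Write $h_n=1+H_{n-1}$ and, for item 3, $\tau(x)=tm/(xc_1(x))$.
\begin{enumerate}
\item[(i)] In item 3, let $n(x)$ be the least positive integer $n$ with
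$\tau(x)h_n\le n$. Then $\tilde c_1(x)$ exists, $w(x)=h_{n(x)}$, and
$t\le n(x)a(x)$.
\item[(ii)] In all three items the $r$-values are well defined, and
$\cR_2$ is the largest self-consistent set.
\end{enumerate}
\end{lemma}

\noindent
\textbf{Proof of part (i).} The integer $n(x)$ exists because
$h_n/n\to0$. The equation defining $\tilde c_1(x)$ reads
$c\,h_{\lceil tm/(cx)\rceil}=c_1(x)$. Its solutions are the numbers
$c=c_1(x)/h_n$ for which
$$n-1<\tau(x)h_n\le n.$$
No $n<n(x)$ satisfies the right inequality. The integer $n=n(x)$ satisfies
both: the left one is trivial if $n=1$, and otherwise
$\tau(x)h_n\ge\tau(x)h_{n-1}>n-1$ by minimality. As $h_n$ increases with
$n$, the largest solution is $c_1(x)/h_{n(x)}$. Hence $w(x)=h_{n(x)}$ and
$t/a(x)=\tau(x)h_{n(x)}\le n(x)$.

\medskip\noindent
\textbf{Proof of part (ii).} Put $z_j(x)=\max(p_{1j}/a(x),\,p_{2j}/b(x))$.
This equals $me_j(x)/x$, with $m^*$ for $m$ in item 2. Then
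\begin{equation}\label{minmax}
\frac{f_i(x)}{x}=\min_{A:\ i\in A\subseteq\cR_1}\ \max_{j\in A}\
\frac{z_j(x)}{|A|}.
\end{equation}
Indeed, Step 3 takes this minimum over the sets
$\{k\in\cR_1:z_k(x)\le z_j(x)\}$ that contain $i$, and any $A$ containing
$i$ can be enlarged to such a set without changing $\max_{j\in A}z_j(x)$.
By (\ref{minmax}), $f_i(q)\le q$ exactly when $i$ lies in a self-consistent
set. It remains to show that $f_i(q)\le q$ exactly when $r_i\le q$.

The function $xc_1(x)=(1-c_2)/[(1-l_{00})/x+l_{00}c_2]$ is continuous and
strictly increasing. So in item 3, $n(x)$ is nonincreasing. It is also
right continuous, since the finitely many strict inequalities
$\tau(x)h_n>n$, for $n<n(x)$, survive a small increase in $x$. Hence each
$z_j$ is strictly decreasing and right continuous, and is continuous in
items 1 and 2. Also $z_j(x)\ge p_{2j}/b(x)\to\infty$ as $x\to0$. Finite
maxima and minima preserve all of these properties, so by (\ref{minmax})
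they hold for $f_i(x)/x$.

The set $\{x\in(0,1):f_i(x)\le x\}$ is therefore either empty, in which
case $r_i=1$, or an interval $[\rho,1)$ with $\rho>0$. In the latter case
$r_i=\rho$. This is the definition in item 3, while in items 1 and 2
continuity and strict monotonicity make $\rho$ the unique root of
$f_i(x)/x=1$. In either case $r_i\le q$ if and only if $f_i(q)\le q$. This
completes the proof of the lemma and of Theorem \ref{thm}.
\hfill$\square$

\end{document}
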